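# A 9-Approximation Algorithm for the Single-Sink Buy-at-Bulk Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *single-sink buy-at-bulk* (SSBB) problem, demands located at the vertices of an undirected graph must be sent to a root, each along a single path. Capacity is bought from a list of cable types that is the same for all edges, and the capacities of the cables on an edge add up. The *divisible* version (DSSBB) drops the single-path requirement. Jothi and Raghavachari obtained approximation ratios of 145.6 for SSBB and 65.49 for DSSBB. The best published ratios, due to Grandoni and Rothvoß, are 40.82 and 20.41. We give a randomized polynomial-time algorithm that routes every demand along a single path, at expected cost at most 9 times that of an optimal *divisible* solution. It is therefore a 9-approximation for both problems, for arbitrary demands and any number of cable types.

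## 1 Introduction

An instance of the *single-sink buy-at-bulk* (SSBB) problem consists of an undirected graph $G=(V,E)$ with non-negative edge lengths, a root $r$, demands $d_j>0$ at some of the vertices, and $K$ cable types. Type $i$ has capacity $u_i>0$ and costs $\sigma_i>0$ per unit length. We must choose a path to $r$ for each demand, and buy cables so that the total capacity on every edge covers the total flow on it. Any number of cables may be laid on an edge, and the goal is to minimize their cost. In the *divisible* problem (DSSBB), a demand may be spread over several paths. The first version models access networks in telecommunication, and the second models pipelines.

The study of these NP-hard problems began with Salman, Cheriyan, Ravi and Subramanian [15]. Awerbuch and Azar [2] obtained a polylogarithmic ratio in general graphs, and Garg et al. [7] a ratio of $O(K)$. The first constant is due to Guha, Meyerson and Munagala [10], and Talwar [16] lowered it to 216. Gupta, Kumar and Roughgarden [11] used random sampling to reach 72.8 for DSSBB. Jothi and Raghavachari [13] refined that algorithm to 65.49 and made it respect indivisibility, with ratio 145.6.

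Grandoni and Italiano [8] then obtained 24.92 for DSSBB. Grandoni and Rothvoß [9] obtained 20.41 for DSSBB and 40.82 for SSBB, and we know of no better published bounds (see also [6]). For one cable type, Hassin, Ravi and Salman [12] achieve the Steiner tree ratio plus 2. The Steiner tree ratio was recently lowered to 1.288 [14], a result that we do not use.

In this paper we prove a ratio of 9, in expectation, for both problems (Theorem 2). The running time is polynomial, with a very large exponent that we have not tried to reduce.

As in [11, 13], demands are merged in stages, and each merged group is sent to a random one of its members. In those algorithms a stage uses two cable types. Here a stage may use many, and its network is found by solving a concave-cost problem with an edge-by-edge guarantee (Theorem 1). This guarantee is strong unless the cost of carrying a load stays nearly constant over a long range of loads. We therefore end stages where such ranges end, and add a few random stage boundaries to keep the running time polynomial. Costs and capacities are never rounded to powers of a constant.

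Several tools are borrowed. The directed-component relaxation, its iterative randomized rounding, the Bridge Lemma and witness trees come from Byrka, Grandoni, Rothvoß and Sanità [4]. Traub and Zenklusen [17] used witness trees to define a potential function. We cut trees into small components as Borchers and Du [3] do. Routing to the nearest sample along a tour, with flow cancellation, is the core detouring of Eisenbrand, Grandoni, Rothvoß and Schäfer [5]. Grouping demands from the leaves of a tree upwards is a standard device, used for instance in [12]. We prove each of these tools in the form in which we need it.

## 2 Preliminaries

We work in the metric completion of $G$. We write $c_e$ or $c(p,q)$ for lengths, and $c(p,T)$ for the distance from $p$ to a set $T$. Let $C^*$ be the optimal cost of the DSSBB instance, which is at most that of the SSBB instance. We assume that $r$ has no demand. Let $d_{\min}$ and $d_{\rm tot}$ be the smallest and the total demand, and let $\delta_i=\sigma_i/u_i$. A load $y$ can be carried at a cost per unit length of
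$$\kappa(y)=\min_i\sigma_i\lceil y/u_i\rceil .$$

Put $y_0=\frac12\min\{d_{\min},u_1,\dots,u_K\}$, $\delta_0=\min_i\sigma_i/y_0$ and $\sigma_\infty=\kappa(d_{\rm tot})$. With $i$ ranging over $1,\dots,K$, define
$$h(y)=\min\Big\{\delta_0y,\ \sigma_\infty,\ \min_i\max\{\sigma_i,\delta_iy\}\Big\},\qquad f(y)=\min\Big\{\delta_0y,\ \sigma_\infty,\ \min_i(\sigma_i+\delta_iy)\Big\},$$
and $\delta(y)=h(y)/y$. The function $f$ is the usual concave estimate of cable costs (see, e.g., [18]).

The following facts are immediate. The function $h$ is non-decreasing, $\delta$ is non-increasing, and $h(u_i)\le\sigma_i$. On $[0,y_0]$ we have $h(y)=f(y)=\delta_0y$, and on $[d_{\min},d_{\rm tot}]$ we have $\kappa\le f$. Finally,
$$h\le f\le 2h,\qquad f(y)\le h(x)+\delta(x)\,y\quad\text{for all }x,y>0. \tag{1}$$

Let $g$ be concave and non-decreasing with $g(0)=0$. The *$g$-cost* of a routing with edge loads $x_e$ is $\sum_e c_eg(x_e)$. In a tree rooted at $r$, the load of an edge is the total weight below it. The next lemma is well known [1].

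**Lemma 1.** *A divisible routing to a vertex set $Z$ can be replaced, at no greater $g$-cost, by a routing along a forest with one vertex of $Z$ in each tree. For piecewise linear $g$ this takes polynomial time.*

*Proof.* For every used edge, take a supporting line of $g$ at its load. Its intercept and slope are non-negative. Reroute along a shortest-path forest to $Z$ within the used edges, where the length of $e$ is $c_e$ times its slope. The cost measured by the lines does not increase, and the lines lie above $g$. ∎

A *packet* is a set of demands that are at the same vertex and travel together from then on. Its weight is their sum. Initially each demand is a packet, and no vertex will ever hold two packets.

A *checkpoint* is a triple $(w,s,\beta)$ such that, for $y\in[d_{\min},d_{\rm tot}]$,
$$\kappa(y)\le s\ \text{ if } y\le 2w,\qquad \kappa(y)\le\beta y\ \text{ if } y\ge w .$$
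We call $w$ its *threshold* and $\beta$ its *rate*. The next lemma takes the place of the redistribution lemmas of [11, 13].

**Lemma 2 (Redistribution).** *Let $(w,\cdot,\beta)$ and $(w',s,\beta')$ be checkpoints, and let*
$$g(y)=\min\big\{s,\ \min\{\beta y,f(y)\}+\beta'y\big\}. \tag{2}$$
*Suppose that a tree rooted at $r$ spans a set of packets with weights in $[w,w')$. Then we can deliver some of these packets to $r$ and merge the others into packets of weight at least $w'$. The expected cable cost is at most the $g$-cost of the tree, and the expected weight at each non-root vertex does not increase.*

*Proof.* Process the tree from the leaves up. A vertex receives from each child a bundle of packets of weight less than $w'$, and treats its own packet as one more bundle. It collects bundles one at a time, and closes a *group* whenever the collected weight reaches $w'$. What remains is passed to the parent as one bundle. The remainder at $r$ is delivered.

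Each group has weight $Z\in[w',2w')$. Move all its packets, along the tree, to one member chosen with probability proportional to its weight. This preserves the expected weight at the member's vertex.

An edge $e$ is used only by the group, or the delivered remainder, that contains the bundle passed over $e$. The weight $y$ of this bundle is at most the load of $e$. For a group, $e$ carries $Z-y$ with probability $y/Z$, and $y$ otherwise. Both loads are below $2w'$, so the cost per unit length is at most $s$. Its expectation is also at most
$$\kappa(y)+(y/Z)\,\kappa(Z)\le\min\{\beta y,f(y)\}+\beta'y .$$
For the delivered remainder the cost is $\kappa(y)$, which obeys both bounds. ∎

## 3 The Algorithms

Section 3.1 gives the algorithm that finds the tree for one stage. Section 3.2 chooses the stages and proves the ratio of 9. Throughout,
$$\rho=\ln4=1.38629\ldots,\qquad \mu=\rho-1 .$$

### 3.1 The Concave-Cost Problem

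We are given packets $j$ of weights $d_j$, which we identify with their vertices, and numbers $s,\lambda,t>0$. We are also given a concave, non-decreasing, piecewise linear function $g$ with $0\le g(y)\le\min\{s,\lambda y\}$. Fix constants $L\ge1$ and $\eta\in(0,1)$, and assume that $\lambda\le Lst$. Define
$$F(y)=\int_0^y\frac{g(z)}{z}\,dz,\qquad F_\eta(y)=\min\{\lambda y,\ F(y)+\eta s\},\qquad v=\frac{\mu}{t},\qquad \Lambda=\rho s+F_\eta(v),$$
$$\psi(x)=e^{-tx}\min\{F_\eta(x),\Lambda\}+(1-e^{-tx})\Lambda. \tag{3}$$
We will find a tree whose expected $g$-cost is essentially at most the $\psi$-cost of any tree.

The functions $F$ and $F_\eta$ are concave. Moreover, $\Lambda-\psi(x)=e^{-tx}(\Lambda-F_\eta(x))^+$ is a product of non-negative, non-increasing convex functions. Hence $\psi$ is concave and non-decreasing, and
$$\psi(x)\le\Lambda,\qquad \psi(x)\le F_\eta(x)+tx\Lambda\le(\lambda+t\Lambda)\,x. \tag{4}$$

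The algorithm uses small constants $\xi,\zeta\in(0,1)$ and a large constant $n_0$, all depending only on $L$ and $\eta$. It works with
$$\hat g(y)=\min\{s,\ \lambda y,\ g(y)+\xi s\}\ \ge\ g(y).$$
This is a minimum of lines. One of them is the *rent line* $\lambda y$. The others, called *bought lines*, have intercept at least $\xi s$, and they include the *flat line* $s$.

Let $T\ni r$ be a set of *terminals*. A *component* $\Gamma$ is a rooted tree with at most $n_0$ nodes. Its nodes are placed at vertices of $G$, with repetition allowed, and its edges are labelled with bought lines. Its root is placed at a terminal, called the *sink*. Any other terminal that holds a node joined to the root by flat edges is a *source*. The number $M$ of components is polynomial.

Let $\mathrm{fix}(\Gamma)$ be the sum of length times intercept over the edges of $\Gamma$. Let $\mathrm{price}(j,\Gamma)$ be $d_j$ times the minimum, over the nodes $p$ of $\Gamma$, of $\lambda c(j,p)$ plus the sum of length times slope on the path from $p$ to the root.

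The algorithm maintains the set $J$ of unserved packets and a partition of $T$ into *classes*, each connected by flat edges already bought. A component *leaves* a set $U$ if it has a source in $U$ and its sink is outside $U$. Consider the linear program
$$\min\ \sum_\Gamma\Big(\mathrm{fix}(\Gamma)\,\pi_\Gamma+\sum_{j\in J}\mathrm{price}(j,\Gamma)\,\pi_{j\Gamma}\Big)$$
subject to $0\le\pi_\Gamma\le1$, $\ 0\le\pi_{j\Gamma}\le\pi_\Gamma$, $\ \sum_\Gamma\pi_{j\Gamma}=1$ for $j\in J$, and
$$\sum_{\Gamma\text{ leaves }U}\pi_\Gamma\ge1\quad\text{for each non-empty union $U$ of classes with } r\notin U. \tag{5}$$
The constraints (5) can be separated by minimum cut computations, as in [4]. The steps are as follows.

**C1.** Sample each packet $j$ independently with probability $1-e^{-td_j}$. Let $T$ consist of $r$ and the sampled packets. All classes are singletons, and all packets are unserved.

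**C2.** Repeat the following round $\lceil M\ln(1/\zeta)\rceil$ times. Solve the linear program, and choose at most one component, taking $\Gamma$ with probability $\pi_\Gamma/M$. Pay $\mathrm{fix}(\Gamma)$ and merge the classes of its sink and sources. Serve each $j\in J$ with probability $\pi_{j\Gamma}/\pi_\Gamma$, by sending it to the sink and paying $\mathrm{price}(j,\Gamma)$.

**C3.** Join the classes by a minimum spanning tree of flat edges. Send each unserved packet to its nearest terminal, paying by the rent line. Send all packets on to $r$ along flat edges, and apply Lemma 1 to $\hat g$ to obtain a tree.

Since $\hat g$ is subadditive and lies below each of its lines, the $\hat g$-cost of the output is at most the amount paid. In every round, each unserved packet is served with probability exactly $1/M$.

The first lemma is the Bridge Lemma of [4].

**Lemma 3.** *Let $W$ be a spanning tree on the classes, with non-negative edge weights $\omega$. Let $W_\Gamma$ be a heaviest set of edges whose deletion leaves a spanning tree once the classes of the sink and sources of $\Gamma$ are merged. Then $\sum_\Gamma\pi_\Gamma\,\omega(W_\Gamma)\ge\omega(W)$ for every feasible $\pi$.*

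*Proof.* Fix $\tau\ge0$, and suppose that the edges of weight at most $\tau$ divide the classes into $n$ connected parts. Then $W$ has $n-1$ edges heavier than $\tau$. If the sink and sources of $\Gamma$ meet $l$ parts, Kruskal's algorithm shows that $l-1$ of these edges are in $W_\Gamma$. Also, $\Gamma$ leaves at most $l-1$ parts. Add (5) over the $n-1$ parts that avoid $r$, and integrate over $\tau$. ∎

For the analysis, fix a tree $R$ rooted at $r$ that spans the packets, with loads $x_e$. Let $\Delta=\lambda\sum_jd_j\,c(j,T)$, where the sum is over all packets.

**Lemma 4.** *Let a set of "live" edges of $R$ be a union of paths between terminals, and suppose that these paths connect all classes. Suppose that $J$ has a divisible routing to $T$ along $R$, with loads $y_e$. Put*
$$Q=\sum_{e\text{ live}}c_es+\sum_{e\text{ not live}}c_e\hat g(y_e).$$
*If $n_0$ is large enough in terms of $\xi$ and $\zeta$, the linear program has value at most $Q+\zeta(Q+\Delta)$.*

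*Proof.* We build a labelled forest and cut it into components.

*The forest.* The live edges form a forest, in which we count isolated terminals as trees. Root these trees as follows. At first only the class of $r$ is reached. Repeatedly take a new tree that contains a terminal of a reached class, root it at that terminal, and declare every class it meets to be reached. If $U$ is as in (5), the first tree that meets $U$ has its root outside $U$. Give all live edges the flat label.

Let $Z$ be the vertex set of this forest. Stop every flow path at its first vertex in $Z$, so that it uses no live edge, and apply Lemma 1. Label each edge of the new routing with a line that attains $\hat g$ at its load, preferring the rent line. Loads increase towards $Z$, so the rent edges form an initial segment of each path. Replace that segment by one direct hop.

We now have a forest $\mathcal F$ labelled with bought lines and rooted at terminals. Each terminal is joined to its root by flat edges, and each packet of $J$ is *attached* to a node by a rent hop. The total cost is at most $Q$, and so $s\,c(\mathcal F)\le Q/\xi$.

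*Few attachment points.* Let $\epsilon=\zeta\xi/2$. Working upwards, whenever the weight attached to a non-root node is less than $\epsilon s/\lambda$, attach those packets to its parent instead. This adds at most $\epsilon s\,c(\mathcal F)\le\zeta Q/2$ to the cost. A non-root node $p$ that still has packets satisfies $c(p,T)\le c(p,j)+c(j,T)$ for each of them. Average this by weight and sum over such nodes. As the rent hops cost at most $2Q$, we get
$$s\sum_p c(p,T)\le(2Q+\Delta)/\epsilon .$$

*Binary trees.* Using flat edges of length zero, move the packets and terminals at non-root nodes to new leaves, and arrange that non-root nodes have at most two children. Repeatedly delete non-root leaves that hold neither packets nor a terminal. Suppress each non-root node with one child. If a terminal lies below such a node, both its edges are flat, and we make the new edge flat. Otherwise we give the new edge whichever of the two labels is cheaper at their common load. Neither the cost nor $c(\mathcal F)$ increases.

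*Cutting.* From each internal non-root node, go once to the right child and then to left children until a leaf is reached. These paths are edge-disjoint and end at distinct leaves. Hence, summing over the internal non-root nodes,
$$s\sum_p c(p,T)\le Q/\xi+(2Q+\Delta)/\epsilon .$$
For an integer $k$, choose the residue of the depth modulo $k$ that contributes least to this sum. Cut $\mathcal F$ at the internal non-root nodes of those depths, and also separate the edges at each root.

A cut node $p$ appears in an upper and a lower piece. In both, join it by a flat edge to a new node placed at the terminal nearest to $p$. In the lower piece, make this new node the root. For large $k$, the added cost is at most $\zeta(Q+\Delta)/2$. Each piece is a component with at most $n_0=2^{k+2}$ nodes.

Set $\pi_\Gamma=1$ for these pieces and for the one-node components. Assign each packet to the piece where it is attached, or to a one-node component if it is attached to a root. The objective value is at most $Q+\zeta(Q+\Delta)$.

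For (5), take a terminal in $U$ whose root lies outside $U$. Its flat path to the root passes through a sequence of pieces, and the sink of each is a source or the sink of the next. One of these pieces leaves $U$. ∎

Let $A_e$ be the event that a sampled packet lies below the edge $e$ of $R$. Its probability is $1-e^{-tx_e}$.

**Lemma 5.** *There is a random divisible routing of all packets to $T$ along $R$, coupled with Step C1, whose loads $Y_e$ satisfy $Y_e\le x_e$ when $A_e$ fails, and*
$$\mathbf E[Y_e]\le(1-e^{-2tx_e})/t,\qquad \mathbf E[Y_e\mid A_e]\le1/t .$$

*Proof.* Lay out the packets on the real line, in depth-first order, as consecutive intervals of lengths $d_j$. The rest of the line belongs to $r$. The packets below $e$ occupy an interval $I$ of length $x=x_e$. Take a Poisson process of rate $t$ on the line, and sample the packets whose intervals contain one of its points.

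Send the mass at each position to the owner of the nearest Poisson point. Here $r$ supplies dummy mass for those of its positions that are sent to packets. Cancel opposite flows on $R$, decompose the result into paths, and discard the dummy paths. Then $Y_e$ is at most the absolute difference between $x$ and the total length of the Voronoi cells of the points in $I$. If $A_e$ fails, this difference is $x$.

Let $X$ and $X'$ be the distances from the left end of $I$ to the next point on the right and on the left. They are independent exponential variables, and $A_e$ is the event $X\le x$. On this event, the union of the cells begins at distance $|X-X'|/2$ from the left end of $I$. The right end is symmetric. Therefore
$$\mathbf E[Y_e\mathbf 1_{A_e}]\le\mathbf E\big[|X-X'|\mathbf 1_{X\le x}\big]=\int_0^x\big(ty-1+2e^{-ty}\big)e^{-ty}dy=\frac{1-e^{-2tx}}{t}-xe^{-tx}.$$
Adding $xe^{-tx}$ gives the first bound. The second follows from $e^{-tx}+tx\ge1$. ∎

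**Theorem 1.** *Fix $L$ and $\eta$, and let $\lambda\le Lst$. Steps C1–C3 take polynomial time. For every tree $R$ rooted at $r$ that spans the packets, the expected $g$-cost of the output is at most $(1+\eta)\sum_{e\in R}c_e\psi(x_e)$.*

*Proof.* Let $\hat F(y)=\int_0^y\hat g(z)\,dz/z$. Define $\hat\Lambda$ and $\hat\psi$ as in (3), with $\hat F$ in place of $F_\eta$. We have $\hat F(y)\le\lambda y$ and
$$\hat F(y)\le F(y)+\xi s\big(1+\ln^+(\lambda y/(\xi s))\big).$$
Let $x_1=\ln(4/\eta)/t\ge v$. Since $\lambda x_1/s\le L\ln(4/\eta)$, we can fix $\xi$ so that $\hat F\le F_\eta$ on $[0,x_1]$. Then $\hat\psi\le\psi$ on $[0,x_1]$, and beyond $x_1$ we have $\hat\psi\le\Lambda\le\psi/(1-\eta/4)$. It thus suffices to bound the expected payment by $(1+\eta/2)\sum_ec_e\hat\psi(x_e)$.

*The witness tree.* Take the smallest subtree of $R$ that contains $T$. By adding edges of length zero and suppressing nodes with one child, view it as a binary tree hanging from $r$ by one edge, whose leaves are the other terminals. Each internal node marks one of its two child edges at random, and $\ell(p)$ denotes the leaf reached from $p$ along marked edges.

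For every internal node with children $p$ and $p'$, put the edge $\ell(p)\ell(p')$ into $W$. Also join $r$ to $\ell(p)$, where $p$ is its child. Then $W$ is a spanning tree on $T$. (If $T=\{r\}$, it is empty.)

Let $k_e$ count the edges of $W$ whose paths in $R$ use $e$. If $k_e>i$, then $i$ consecutive edges of the binary tree, starting with the one containing $e$ and going upwards, are marked. So $\mathbf{Pr}[k_e>i]\le2^{-i}$.

During Step C2 we delete edges from $W$ so that it remains a spanning tree on the classes, and we update $k_e$ accordingly. An edge $e$ is live while $k_e\ge1$. Let $y_e$ be the part of the load $Y_e$ of Lemma 5 that comes from unserved packets.

*The potential.* Let $\Phi=\sum_ec_e\,\varphi(k_e,y_e)$, where
$$\varphi(k,y)=\int_0^1\Big(s-(1-z)^k\big(s-\hat g(zy)\big)\Big)\frac{dz}{z}\ \ge0 .$$
Its increment in $k$ and its derivative in $y$ are
$$\varphi_1(k,y)=\varphi(k,y)-\varphi(k-1,y)=\int_0^1(1-z)^{k-1}\big(s-\hat g(zy)\big)dz,\qquad \varphi_2(k,y)=\int_0^1(1-z)^k\hat g'(zy)\,dz .$$
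Both are non-negative and non-increasing in both arguments. We read $\varphi_1(0,y)$ as $0$. Lowering first $k$ and then $y$ shows that, for $k'\le k$ and $y'\le y$,
$$\varphi(k,y)-\varphi(k',y')\ge(k-k')\,\varphi_1(k,y)+(y-y')\,\varphi_2(k,y). \tag{6}$$
Furthermore, $k\varphi_1+y\varphi_2$ is the integral over $[0,1]$ of the $z$-derivative of $-(1-z)^k(s-\hat g(zy))$. So it equals $s$ if $k\ge1$, and $\hat g(y)$ if $k=0$.

In each round, give an edge of $W$ the weight $\sum_e c_e\varphi_1(k_e,y_e)$, summed along its path. When $\Gamma$ is chosen, delete $W_\Gamma$. Each $y_e$ drops by $y_e/M$ in expectation. By (6) and Lemma 3, the expected drop in $\Phi$ is at least
$$\frac1M\sum_ec_e\big(k_e\varphi_1(k_e,y_e)+y_e\varphi_2(k_e,y_e)\big)=\frac QM .$$
By Lemma 4, the expected payment in the round is at most $(Q+\zeta(Q+\Delta))/M$. Hence, if $\Phi_0$ is the initial potential, Step C2 pays in expectation at most
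$$(1+\zeta)\,\mathbf E[\Phi_0]+\zeta\big(1+\ln(1/\zeta)\big)\mathbf E[\Delta].$$

*The initial potential.* Over the choice of $W$,
$$\mathbf E(1-z)^{k_e}\ge\sum_{i\ge1}2^{-i}(1-z)^i=\frac{1-z}{1+z}.$$
Integration by parts and Jensen's inequality now give
$$\mathbf E\,\varphi(k_e,y)\le\rho s+\int_0^1\frac{1-z}{1+z}\,\hat g(zy)\frac{dz}z=\rho s+\int_0^1\hat F(zy)\frac{2\,dz}{(1+z)^2}\le\rho s+\hat F(\mu y),$$
because $2/(1+z)^2$ is a probability density on $[0,1]$ with mean $\mu$.

By Lemma 5 and concavity, $\mathbf E\,\varphi(k_e,Y_e)\le\hat\Lambda$, both unconditionally and conditioned on $A_e$. When $A_e$ fails, $k_e=0$ and $\varphi(0,Y_e)\le\hat F(x_e)$. These bounds combine to $\mathbf E\,\varphi(k_e,Y_e)\le\hat\psi(x_e)$.

*The error terms.* Let $S=s\sum_ec_e(1-e^{-tx_e})$, so that $S\le\sum_ec_e\hat\psi(x_e)$. By Lemma 5,
$$\mathbf E[\Delta]\le\lambda\sum_ec_e\mathbf E[Y_e]\le2LS .$$
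A minimum spanning tree of flat edges on $T$ has expected cost at most $2S$. By Lemma 3, each round multiplies the expected cost of a minimum spanning tree on the classes by at most $1-1/M$. Also, each packet survives Step C2 with probability at most $\zeta$. So Step C3 pays at most $\zeta(2+2L)S$ in expectation. Taking $\zeta$ small completes the proof. ∎

### 3.2 The SSBB Problem

Let $B$ be a large integer constant, and put
$$m=B^3,\qquad\eta=B^{-4m-2},\qquad\alpha=3.4 .$$
The notation $o(\cdot)$ refers to $B\to\infty$ and is uniform over all instances. Define
$$P(y)=6h(y)-\int_0^y\frac{f(p)}{p}\,dp .$$
The algorithm first chooses two kinds of checkpoints, *corners* and *relays*, and then runs one stage between each two consecutive checkpoints.

**S1.** Start with $b'=\infty$, where $h(\infty)=\sigma_\infty$ and $\delta(\infty)=0$. Given $b'$, choose $a$ with $h(a)=h(b')/2.35$, and let $b$ minimize $P$ on $[0,a]$. Call $[b,b')$ a *block*. If $b>0$, repeat with $b$ in place of $b'$. The right ends of the blocks are the *corners*, and a corner $b'$ has the checkpoint $(b'/2,\ h(b'),\ 2\delta(b'))$. The block with $b=0$ begins with the checkpoint $(y_0,\sigma_\infty,\delta_0)$.

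**S2.** In each block, start with $z=\max\{b,y_0\}$, and do the following while $zB^{4m+1}\le a$. Draw $i$ uniformly from $\{m+1,\dots,2m\}$. Place a *relay* at $w=zB^{2i}$, with checkpoint $(w,\ f(2w),\ f(w)/w)$. Then reset $z$ to the least point with $\delta(z)=f(w)/(4w)$. By (1), the new $z$ exceeds $w$.

**S3.** Go through the checkpoints from left to right. In the stage from $(w,\cdot,\beta)$ to $(w',s,\beta')$, let $g$ be given by (2), and let $\lambda=\beta+\beta'$. If the stage ends at a relay, set $t=1/(Bw')$. If it ends at the corner $b'$ of a block $[b,b')$, set $t=\mu/v$, where $v$ solves
$$\alpha h(b)+F(v)=(\alpha-\rho)s. \tag{7}$$
Run Steps C1–C3 on the packets of weight less than $w'$, and apply Lemma 2 to the resulting tree.

Equation (7) has a positive solution, since $h(b)\le s/2.35$ and $2.35(\alpha-\rho)>\alpha$. After a stage, all remaining packets weigh at least $w'$. The last threshold is infinite, so every demand is delivered. A demand is never divided, and hence follows a single walk in $G$. Removing cycles from these walks only lowers the loads.

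The *base* of a stage is the value of $z$ set in Step S2 at the checkpoint where the stage begins. Logarithms and exponentials are evaluated to polynomially many bits, which affects only the $o(1)$ terms below.

For $q\ge1$, define $\theta(q)\in(0,1]$ by
$$1-\theta-\ln\theta=5\Big(1-\frac1q\Big)-\frac{\ln q}{q}.$$
The left side is convex and decreasing in $\theta$. The right side is concave and increasing in $q$, as its derivative is $(4+\ln q)/q^2$. So $\theta$ is convex and decreasing. Substitution shows that
$$\theta(1)=1,\qquad\theta(2.35)<0.185,\qquad\theta(100)<0.02 .$$

**Lemma 6.** *The triples in Steps S1 and S2 are checkpoints. If $b'$ is a corner and $0<y\le b'$, then $\delta(b')\le\theta\big(h(b')/h(y)\big)\,\delta(y)$.*

*Proof.* For relays and for the starting triple, use $\kappa\le f$ and the concavity of $f$. Both claims are clear for $b'=\infty$.

Let $b'$ be a finite corner. It minimizes $P$ on $[0,b']$, and $h(b')<\sigma_\infty$. If $h(y)=\delta(b')y$ just to the left of $b'$, then $P'(y)=(6h(y)-f(y))/y>0$ there, a contradiction. So $b'>y_0$, and $h(b')=\sigma_i$ for some $i$ with $b'\le u_i$. Thus $\kappa(y)\le h(b')\lceil y/b'\rceil$, which gives both checkpoint conditions.

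Now scale so that $b'=h(b')=1$. Write $h(y)=1/q$ and $\delta(y)=1/\tau$, so that $y=\tau/q\le\tau\le1$. By $P(1)\le P(y)$ and (1),
$$6\Big(1-\frac1q\Big)\le\int_{\tau/q}^{\tau}\Big(\frac1q+\frac p\tau\Big)\frac{dp}p+\int_\tau^1(1+p)\frac{dp}p=\frac{\ln q}q+1-\frac1q+1-\tau-\ln\tau .$$
Hence $\tau\le\theta(q)$. ∎

**Lemma 7.** *The algorithm runs in polynomial time. Every stage satisfies $\lambda\le Lst$ with $L$ depending only on $B$, and a stage with base $z$ satisfies $\eta s=o(h(z))$.*

*Proof.* The value of $h$ changes by a factor of at least 2.35 from one corner to the next, and consecutive relays differ by a factor of at least $B$. So there are polynomially many stages. By the proof of Lemma 6, a minimizer in Step S1 can be found among $0$, $a$ and the $u_i$.

Let $\bar y=w'$ if the stage ends at a relay, and $\bar y=a$ otherwise. Then $\bar y\le B^{4m+1}z$ and $h(\bar y)\le s\le4h(\bar y)$. This gives $\eta s\le4h(z)/B$.

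Next, $\delta(\bar y)\le\beta\le4\delta(z)$ and $\beta'\le2\delta(\bar y)$. Hence $\lambda\le3\beta\le12B^{4m+1}\delta(\bar y)$. For a stage ending at a relay, $v=\mu B\bar y$. For a stage ending at a corner, $g(y)\ge h(a)$ for $y\ge a$, so (7) gives $v\le e^5\bar y$. In both cases $\lambda/(st)=\lambda v/(\mu s)$ is bounded in terms of $B$. ∎

For a block $[b,b')$, define
$$N(y)=\alpha h(b)+\int_0^y n(p)\,\frac{dp}{p},\qquad n(p)=\begin{cases}2\delta(b)\,p&\text{if }p\le b,\\ f(p)&\text{if }p>b.\end{cases}$$
If $b>0$, every stage of the block has $\beta\le2\delta(b)$. So in all cases every stage of the block satisfies
$$\alpha h(b)+F(y)\le N(y)+\beta'y\qquad(y\ge0). \tag{8}$$

**Lemma 8.** *Let $x>0$ lie in $[b,a]$. Then*

(a) $N(x)\le6h(x)$;

(b) $h(y)\le6(y/x)^{1/6}h(x)$ *for* $b\le y\le x$;

(c) $N(y)\le(4.36+2y/x)\,h(x)$ *for all* $y\ge0$.

*Proof.* We have $N(b)=5.4h(b)$, and (a) follows from $P(b)\le P(x)$.

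On $[b,a]$ we have $yN'(y)=f(y)\ge h(y)\ge N(y)/6$. Hence $N(y)\le(y/x)^{1/6}N(x)$ for $b\le y\le x$. Also $N\ge h$ on $[b,a]$, since $N'\ge\delta\ge h'$. This proves (b).

For (c), scale so that $x=h(x)=1$. For $y\ge1$, (1) gives $N(y)\le6+2(y-1)$. For $b\le y\le1$,
$$N(y)\le6y^{1/6}\le5\cdot2^{-1/5}+2y\le4.36+2y .$$
On $[0,b]$ the function $N$ is affine. The bound holds at $b$, and it holds at $0$ because $N(0)\le3.4$. ∎

Each stage has its own $\Lambda$ and $\psi$, given by (3). Call $\Lambda$ its *height* and $\psi(w)/w$ its *slope*, where $w$ is the threshold at which the stage begins. By (4), the slope is at most $\lambda+t\Lambda$. Define
$$\Psi(x)=\sum_{\text{stages}}\min\Big\{\psi(x),\ \frac{\psi(w)}{w}\,x\Big\}.$$
This function is concave and non-decreasing, and $\Psi(0)=0$. We will see that it bounds the cost of the algorithm. To estimate $\Psi(x)$, we use heights for the early stages and slopes for the late ones.

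**Lemma 9.** (a) *A stage ending at a relay has $t\Lambda=o(\beta')$.*

(b) *For $x\in[b,a]$, the stages of the block that end at relays $w'\le x/B$ have total height $o(h(x))$.*

(c) *The stages up to a corner $b'$ have total height at most $(\alpha+o(1))h(b')$.*

*Proof.* For a stage ending at a relay, (8) and Lemma 8(a) give $F(w')\le8h(w')$. Also $F(v)\le F(w')+s\ln B$ and $s\le4h(w')$. So $\Lambda=O(\ln B)\,h(w')$. Part (a) follows because $t=1/(Bw')$ and $\delta(w')\le\beta'$. By Lemma 8(b), the sum in (b) is at most a geometric series of value $O(B^{-1/6}\ln B)\,h(x)$.

For a stage ending at a corner, (7) gives
$$\alpha h(b)+\Lambda\le(\alpha+\eta)s. \tag{9}$$
Together with (b) for $x=a$, this shows that a block has total height at most $\alpha h(b')-\alpha h(b)+o(h(b'))$. Summing over blocks, the main terms telescope and the error terms form a geometric series. ∎

We need one numerical inequality. The function $\tau/(1-e^{-\tau})$ is convex, so it lies above its tangent at $\ln2$, which is $(2-\rho)\tau+2\ln^22$. With $\tau=tx=\mu x/v$, this gives
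$$1-e^{-tx}\le\frac1{0.613+2.487\,v/x}. \tag{10}$$
We also note that $\alpha-\rho>2.0137$ and $\alpha/(\alpha-\rho)<1.68844$.

**Lemma 10.** *For large $B$, the stages after a corner $b$ have total slope at most $5.37\,\delta(b)$. The stages after a relay of rate $\beta$ have total slope at most $1.85\,\beta$.*

*Proof.* We use induction from right to left. No stage follows the corner $\infty$. There are four cases for the first stage after the given checkpoint.

*Corner to corner.* Scale so that $b=h(b)=1$. Then $w=1/2$ and $s\ge2.35$. Lemma 6 gives $\delta(b')\le0.185$, so $\lambda\le2.37$. By (7), $(\alpha-\rho)s\le3.4+2.37v$. This implies $v\ge0.562$, and
$$\Lambda\le\rho s+2.37v\le2.341+4.002v .$$
Since $F_\eta(1/2)\le1.185$, (3) and (10) yield
$$\psi(1/2)\le1.185+\frac{1.156+4.002v}{0.613+4.974v}<2.185,$$
where the last step uses $v\ge0.562$. The total slope is at most $4.37+5.37\cdot0.185<5.37$.

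*Corner to relay.* For any stage that ends at a relay, (1) gives $\beta'\le(1+1/B)\delta(z)$. Here $z=b$. By Lemma 9(a), the total slope is at most
$$\beta+(1+o(1))\beta'+1.85\beta'\le(4.85+o(1))\,\delta(b).$$

*Relay to relay.* Now $\delta(z)=\beta/4$, and the same expression is at most $(1+2.85/4+o(1))\beta<1.85\beta$.

*Relay to corner.* Lemma 8(b) gives $h(b)\le h(w)=o(s)$. So $\delta(b')\le\theta(100)\delta(w)\le0.02\beta$, and $\lambda\le1.04\beta$. By (7), $\lambda v\ge(\alpha-\rho-o(1))s$. Therefore
$$t\Lambda\le\frac\mu v(\rho s+\lambda v)\le\Big(\frac{\mu\alpha}{\alpha-\rho}+o(1)\Big)\lambda\le0.66\lambda .$$
The total slope is at most $(1.66\cdot1.04+5.37\cdot0.02)\beta<1.85\beta$. ∎

**Lemma 11.** *If $x\ge y_0$ and no relay lies in $(x/B,\,xB)$, then $\Psi(x)\le(8.99+o(1))\,h(x)$.*

*Proof.* Let $x$ lie in the block $[b,b')$.

*Case 1: $x\ge a$.* Put $q=h(b')/h(x)\in[1,2.35]$. Lemmas 6, 9(c) and 10 give
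$$\Psi(x)\le(\alpha+o(1))h(b')+5.37\,\delta(b')x\le\big(3.4q+5.37\,\theta(q)+o(1)\big)h(x).$$
The expression $3.4q+5.37\theta(q)$ is convex in $q$. It equals $8.77$ at $q=1$, and is less than $8.99$ at $q=2.35$.

From now on let $x<a$. By Lemma 9, the stages of earlier blocks and the stages that end at relays below $x$ have total height at most $\alpha h(b)+o(h(x))$. Consider the next stage, and let $z$ be its base.

*Case 2: $x<z$.* The stage then begins at a relay $w\le x/B$ of rate $\beta$, and $\beta\le4\delta(x)$. By Lemma 8(b), $h(b)=o(h(x))$. Hence
$$\Psi(x)\le1.85\beta x+o(h(x))\le(7.4+o(1))\,h(x).$$

In the two remaining cases $x\ge z$. By Lemma 7, (8) and Lemma 8(a), we have $\eta s=o(h(x))$ and
$$\alpha h(b)+F_\eta(x)\le(6+o(1))\,h(x)+\beta'x. \tag{11}$$

*Case 3: the stage ends at a relay.* Then $w'\ge Bx$, so (1) gives $\beta'x\le(1+1/B)h(x)$. By (4), (11) and Lemmas 9(a) and 10,
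$$\Psi(x)\le(6+o(1))h(x)+(1+o(1))\beta'x+1.85\beta'x\le(8.85+o(1))\,h(x).$$

*Case 4: the stage ends at the corner $b'$.* Scale so that $x=h(x)=1$. Since $s\ge2.35$, Lemma 6 gives $\delta(b')\le0.185$ and $\beta'\le0.37$. The later stages thus contribute at most $5.37\cdot0.185<0.994$.

By (7), (8) and Lemma 8(c), $(\alpha-\rho)s\le4.36+2.37v$. Hence $\alpha s\le7.362+4.002v$. Now (3), (9), (11) and (10) give
$$\alpha h(b)+\psi(1)\le6.37\,e^{-t}+(1-e^{-t})(7.362+4.002v)+o(1)\le6.37+\frac{0.992+4.002v}{0.613+2.487v}+o(1).$$
Both $0.992/0.613$ and $4.002/2.487$ are less than $1.62$, and so is the fraction. Therefore $\Psi(1)\le6.37+1.62+0.994+o(1)\le8.99+o(1)$. ∎

**Theorem 2.** *For a sufficiently large constant $B$, Steps S1–S3 run in polynomial time, route every demand along a single path, and buy cables of expected cost at most $9C^*$. They therefore give a randomized 9-approximation for both* SSBB *and* DSSBB.

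*Proof.* Feasibility and the running time were shown above. Let $\bar\Psi=\mathbf E[\Psi]$, the expectation being over the relays. We first show that
$$\bar\Psi(u_i)\le(8.99+o(1))\,\sigma_i\qquad(1\le i\le K). \tag{12}$$

Let $u=u_i$. Only the block containing $u$ can have a relay in $(u/B,uB)$. A draw in Step S2 can place one there only if $uB^{-4m-1}<z<uB^{-2m-1}$. Successive values of $z$ differ by a factor of more than $B^{2m+2}$, so this holds for at most one draw. At most one of the $m$ outcomes of that draw falls in the interval. So the interval contains a relay with probability at most $1/m$.

If it contains no relay, Lemma 11 applies to $u$. If it contains a relay $w$, Lemma 11 applies to $Bw\in(u,B^2u)$, and gives $\Psi(u)\le\Psi(Bw)\le9B^2h(u)$. Since $m=B^3$ and $h(u_i)\le\sigma_i$, this proves (12).

The function $\bar\Psi$ is concave and non-decreasing with $\bar\Psi(0)=0$, and hence subadditive. In an optimal DSSBB solution, the load of each edge is at most the sum of the capacities of its cables. By (12), this solution has $\bar\Psi$-cost at most $(8.99+o(1))C^*$. By Lemma 1, there is a tree $R$ rooted at $r$ that spans the demands and whose loads $x_e$ satisfy
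$$\sum_ec_e\bar\Psi(x_e)\le(8.99+o(1))\,C^* .$$
The tree $R$ does not depend on the random choices of the algorithm.

Now condition on the relays, and consider a stage that begins at threshold $w$. Packets always sit at demand vertices, so $R$ spans them. Let $X_e$ be the weight of the packets that take part in the stage and lie below $e$. By Lemma 2, $\mathbf E[X_e]\le x_e$. Either $X_e=0$ or $X_e\ge w$, so by concavity
$$\psi(X_e)=\min\{\psi(X_e),\ X_e\,\psi(w)/w\}.$$
By Lemma 2, Theorem 1 and Jensen's inequality, the expected cost of the stage is at most
$$(1+\eta)\sum_ec_e\min\{\psi(x_e),\ x_e\,\psi(w)/w\}.$$
Sum over the stages and average over the relays. The total expected cost is at most
$$(1+\eta)\sum_ec_e\bar\Psi(x_e)\le(8.99+o(1))\,C^*,$$
which is at most $9C^*$ for large $B$. ∎
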